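# Limits of Tempered Overfitting with Shallow Univariate ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For uniformly distributed inputs, Joshi, Vardi and Srebro (2024) proved that the minimum-norm two-layer ReLU network interpolating noisy univariate data is tempered for the $L_p$ loss when $1\le p<2$, and catastrophic when $p\ge2$. They suggested that the same holds for every bounded density with bounded support. We study how far their theorem extends. No input distribution is tempered for the square loss, and none is tempered for any $p$ above *twice its Hausdorff dimension*. This threshold is attained by every Ahlfors regular distribution. The suggested extension is false: bounded densities are always tempered for $L_1$, but one of them is catastrophic for every $p>1$. For $\beta$-Hölder densities, the worst-case threshold is exactly $1+\beta$.

## 1 Introduction

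A predictor that fits noisy labels exactly can have a risk that stays within a constant factor of the noise level. Mallinar et al. (2022) call this *tempered* overfitting, in contrast to *catastrophic* overfitting, where the risk diverges. Joshi, Vardi and Srebro (2024), henceforth JVS, found both behaviors in one learning rule. They consider the networks
$$f(x)=\sum_{j=1}^k a_j(w_jx+b_j)_++a_0x+b_0$$
of arbitrary width $k$. Given a sample $S$, they take the interpolator $\hat f_S$ that minimizes $\sum_{j\ge1}(a_j^2+w_j^2+b_j^2)$. With inputs uniform on $[0,1]$, its $L_p$ risk changes from tempered to catastrophic at $p=2$.

Could another input distribution make the square loss tempered? And how much of the range $p<2$ survives without uniformity? On the second question, JVS (footnote 2) expect all their results to hold for absolutely continuous distributions with bounded density and support.

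**The setting.** Let $\mu$ be any atomless probability measure on $[0,1]$. (An atom would produce repeated inputs with conflicting labels.) The sample $S$ consists of $n$ independent copies of
$$x\sim\mu,\qquad y=f^*(x)+\epsilon,$$
where $f^*$ is $G$-Lipschitz and the noise $\epsilon$ is non-constant and independent of $x$. For $p>0$, let
$$\mathcal L_p(f)=\mathbb E|f(x)-y|^p,\qquad \mathcal R_p(f)=\int|f-f^*|^p\,d\mu .$$
We assume $\mathcal L_p(f^*)=\mathbb E|\epsilon|^p<\infty$. Each of $\mathcal L_p(f)$ and $\mathcal R_p(f)$ is at most $2^p$ times the sum of the other and $\mathcal L_p(f^*)$, so we state results for $\mathcal R_p$ only. We write "w.h.p." for "with probability tending to one".

We call $\mu$ **$L_p$-tempered** if there is $C=C(\mu,p)$ such that $\mathcal R_p(\hat f_S)\le C\mathcal L_p(f^*)$ w.h.p., for every target and noise as above. We call it **$L_p$-catastrophic** if $\mathcal R_p(\hat f_S)\to\infty$ in probability, for every such target and noise.

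### 1.1 Our Contribution

**The threshold is at most twice the dimension.** Every $\mu$ is $L_p$-catastrophic along a sequence of sample sizes whenever $p>2\dim\mu$, and the risk grows polynomially (Theorem 2). Ahlfors regular distributions are tempered exactly for $p<2\dim\mu$ (Theorem 5). For example, the threshold of the middle-third Cantor distribution is $\log4/\log3\approx1.26$.

**No input distribution is tempered for the square loss.** For every $\mu$, the square risk is at least $c\log n$ w.h.p. along a sequence of sample sizes, where $c$ depends only on the noise (Theorem 3). The uniform distribution attains this order.

**Bounded densities guarantee only $L_1$.** There is a union of intervals, covering 99% of $[0,1]$, whose uniform distribution is catastrophic for every $p>1$. More generally, for $0\le\beta<1$, all $\beta$-Hölder densities are tempered for $1\le p\le1+\beta$, and some are catastrophic for all larger $p$ (Theorems 1 and 4). Among the Hölder classes, Lipschitz continuity is exactly what gives the full range of JVS.

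**Discussion and Takeaways.** Linear splines are tempered for every $\mu$ and every $p$ (Appendix E). Thus the sensitivity to the input distribution comes from the learning rule. All our lower bounds also hold for every interpolating network of *minimum width* (Appendix A).

The subsequences in Theorems 2 and 3 are necessary. A generic $\mu$, in the sense of Baire, is tempered for all $p$ along some other sequence of sample sizes (Theorem 6). For such $\mu$, the square loss has no limiting type of overfitting.

**Comparison with related work.** The closest work is JVS, whose lower bounds assume uniform inputs, $f^*\equiv0$ and Gaussian noise. We take from them the six-point configuration that forces a spike, and the idea of controlling a spike by ratios of neighboring gaps. The structure of $\hat f_S$ is due to Boursier and Flammarion (2023); see also Hanin (2021) and Debarre et al. (2022). JVS analyze the gaps through independent exponential variables. For general $\mu$, this describes the masses of the gaps but not their lengths, and our universal bounds instead compare the lengths across scales.

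Kornowski et al. (2023) and Drabik et al. (2026) study univariate classification. Karhadkar et al. (2026) prove constant lower bounds for Sobolev interpolators, with densities bounded above and below. Barzilai and Shamir (2026) show that benign overfitting of minimum-$\ell_1$ linear regression can fail for non-Gaussian inputs. To our knowledge, the dependence of the threshold of $\hat f_S$ on $\mu$ has not been determined before.

## 2 Review: Min-Norm ReLU Networks

Sort the inputs as $x_1<\dots<x_n$, and let $x_0$ and $x_{n+1}$ be the smallest and largest points of $\operatorname{supp}\mu$. Put $I_i=[x_i,x_{i+1}]$ and $\ell_i=|I_i|$. Let $g_i$ be the line through $(x_i,y_i)$ and $(x_{i+1},y_{i+1})$, and let $\delta_i$ be its slope. The interpolator $\hat f_S$ exists and is unique (Boursier and Flammarion, 2023). We use two known facts about it.

**Lemma 2.1** (JVS, Lemma 4.2). *We have $\hat f_S=g_1$ on $[0,x_2]$ and $\hat f_S=g_{n-1}$ on $[x_{n-1},1]$. On $I_i$, for $2\le i\le n-2$:*

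- *if $\delta_{i-1}>\delta_i>\delta_{i+1}$, then $g_i\le\hat f_S\le\min\{g_{i-1},g_{i+1}\}$;*
- *if $\delta_{i-1}<\delta_i<\delta_{i+1}$, then $g_i\ge\hat f_S\ge\max\{g_{i-1},g_{i+1}\}$;*
- *otherwise, $\hat f_S=g_i$.*

**Lemma 2.2** (Boursier and Flammarion, 2023; JVS, Lemma 4.4). *If $\delta_{i-2}<\delta_{i-1}$, $\delta_{i-1}>\delta_i>\delta_{i+1}$ and $\delta_{i+1}<\delta_{i+2}$, then $\hat f_S=\min\{g_{i-1},g_{i+1}\}$ on $I_i$.*

The height of a spike at $x\in I_i$ is therefore governed by
$$H(x)=\min\Big\{\frac{x-x_i}{\ell_{i-1}},\ \frac{x_{i+1}-x}{\ell_{i+1}}\Big\},\qquad 2\le i\le n-2 .$$
We set $H=0$ on $I_1$ and $I_{n-1}$. We set $H(x)=(x_1-x)/\ell_1$ on $I_0$, and $H(x)=(x-x_n)/\ell_{n-1}$ on $I_n$.

## 3 Warm up: catastrophic overfitting with a bounded density

A density $\rho$ on $[0,1]$ is *$\beta$-Hölder* if $|\rho(x)-\rho(x')|\le K|x-x'|^\beta$ for some $K$ and all $x\ne x'$. For $\beta=0$, this just means that $\rho$ is bounded.

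**Theorem 1.** *For every $\beta\in[0,1)$ there is a $\beta$-Hölder density such that, for every $p>1+\beta$ and every target and noise, there is $c>0$ with*
$$\mathcal R_p(\hat f_S)\ge c\,\frac{n^{p/(1+\beta)-1}}{(\log n)^{3p}}\qquad\text{w.h.p.}$$
*For $\beta=0$, the distribution can be uniform on a countable union of intervals whose total length is arbitrarily close to $1$.*

To see why, consider an island of mass about $1/n$, separated from the rest of the support by two empty moats. With constant probability the island contains no training point, while each outer shore contains three. The network then extends two steep lines across the moats, and test points on the island pay for the spike. There is room in $[0,1]$ for such islands at every scale. The proof is in Appendix B.

## 4 Min-norm interpolation with arbitrary input distributions

### 4.1 Counting spikes

Let $Q(u)=\min\{x:\mu[0,x]\ge u\}$ for $u\in(0,1]$, and let $Q(0)=\min\operatorname{supp}\mu$. Since $\mu$ is atomless, $Q$ is strictly increasing. For sample size $n$, define the *blocks*
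$$B_j=\big(Q(\tfrac{j-1}n),\,Q(\tfrac jn)\big],\qquad 1\le j\le n .$$
Each block has mass $1/n$. For $i\ne j$, draw $X,X'$ independently from $\mu$ conditioned on $B_i$, and put
$$\pi_{i,j}(t)=\mathbb P\big[\,t\,|X-X'|\le\operatorname{dist}(\{X,X'\},B_j)\,\big].$$
A spike of height $t$ over $B_j$ needs one such pair on each side, so we define
$$\pi_j(t)=\max_{j-6\le i<j}\pi_{i,j}(t)\cdot\max_{j<i\le j+6}\pi_{i,j}(t),\qquad \Pi_n(t)=\sum_{j=8}^{n-7}\pi_j(t).$$

**Lemma 4.1.** *There are $c>0$ and $t_0\ge1$ depending only on the noise, and $C$ depending also on $G$, with the following property. For all $\mu$, $n$ and $t\ge t_0$, with probability at least $1-C/\Pi_n(t)$,*
$$\mu\{|\hat f_S-f^*|\ge ct\}\ \ge\ c\,\Pi_n(t)/n .$$

The lemma, proved in Appendix A, reduces all our lower bounds to deterministic statements about $\mu$.

### 4.2 Catastrophic overfitting for $L_p$ with $p>2\dim\mu$

The lower Hausdorff dimension of $\mu$ is
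$$\dim\mu=\operatorname*{ess\,inf}_{x\sim\mu}\ \liminf_{r\to0}\frac{\log\mu[x-r,x+r]}{\log r}\in[0,1].$$
It equals the infimum of the Hausdorff dimensions of Borel sets of positive mass (Falconer, 1997, Chapter 10).

**Theorem 2.** *Let $\mu$ be atomless, let $s=\dim\mu$ and $p>2s$, and let $\kappa<p/(2s)-1$, with any $\kappa$ allowed if $s=0$. There is a sequence of sample sizes along which, for every target and noise,*
$$\mathcal R_p(\hat f_S)\ge n^\kappa\qquad\text{w.h.p.}$$

Informally, in dimension $s$ a gap is $t$ times shorter than its neighbor with probability about $t^{-s}$. A spike needs two such gaps. Hence the tallest of $n$ spikes has height about $n^{1/(2s)}$, and it covers mass $1/n$. For general $\mu$, short gaps may occur only at rare scales and locations. Appendix C finds sample sizes at which they nevertheless occur side by side.

### 4.3 Catastrophic overfitting for $L_2$

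Theorem 2 does not cover the square loss in dimension one. There, no single spike is large enough, and we must add up many heights.

**Theorem 3.** *For every noise distribution there is $c>0$ such that the following holds. For every atomless $\mu$, there is a sequence of sample sizes along which, for every target,*
$$\mathcal R_2(\hat f_S)\ge c\log n\qquad\text{w.h.p.}$$
*If $\mu$ has a density, this holds along all sample sizes.*

A distribution can avoid spikes at a given sample size by making the block lengths increase or decrease very steeply over long runs. We show in Appendix D that this is essentially the only way, and that losing steepness at the next scale creates many spikes. Steepness that persists at all scales forces a jump of $Q$, and $Q$ has only countably many jumps.

## 5 Tempered overfitting: the lower bounds are sharp

For uniform inputs, $\mathcal R_2(\hat f_S)=O_{\mathbb P}(\log n)$, and $\mathcal R_p(\hat f_S)=O_{\mathbb P}(n^{p/2-1})$ for $p>2$ (Appendix E). Thus the rate in Theorem 3 is optimal, as is the exponent in Theorem 2 for $s=1$. The next two theorems show that the ranges of $p$ are optimal too.

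**Theorem 4.** *Let $\mu$ have a $\beta$-Hölder density, where $\beta\in[0,1]$, and let $1\le p<2$. If $p\le1+\beta$, then $\mu$ is $L_p$-tempered. Otherwise, $\mathcal R_p(\hat f_S)=O_{\mathbb P}(n^{p/(1+\beta)-1})$.*

For $s\in(0,1]$, we call $\mu$ *Ahlfors $s$-regular* if, for some $K\ge1$,
$$r^s/K\le\mu[x-r,x+r]\le Kr^s\qquad\text{for all }x\in\operatorname{supp}\mu,\ 0<r\le1.$$
Such a measure has dimension $s$. The uniform and Cantor distributions give examples for every $s$.

**Theorem 5.** *An Ahlfors $s$-regular $\mu$ is $L_p$-tempered for $0<p<2s$ and $L_p$-catastrophic for $p\ge2s$.*

In particular, even the $L_1$ loss is catastrophic when $s\le1/2$. Finally, the subsequences in Theorems 2 and 3 cannot be removed.

**Theorem 6.** *There is an atomless $\mu$ with support $[0,1]$, and a sequence of sample sizes along which $\mu$ is $L_p$-tempered for every $p>0$. The quantile functions of such $\mu$ are comeager among the increasing homeomorphisms of $[0,1]$, with the uniform metric.*

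## A Proof of Lemma 4.1

Fix $\alpha<\alpha'$ in the support of the noise, and let $\Delta=\alpha'-\alpha$. Call a noise value *low* if it is within $\Delta/20$ of $\alpha$, and *high* if it is within $\Delta/20$ of $\alpha'$.

Let $V_j=B_{j-7}\cup\dots\cup B_{j+7}$, and discard the indices $j$ with $G|V_j|>\Delta/10$. Since $\sum_j|V_j|\le15$, at most $150G/\Delta$ indices are discarded. The claim is trivial unless $\Pi_n(t)>C$. So we may assume that $n\ge60$ and that the remaining indices carry at least half of $\Pi_n(t)$.

For each remaining $j$, choose $i<j<i'$ attaining the maxima in $\pi_j(t)$. Let $E_j$ be the event that:

- $V_j$ contains exactly six inputs $z_1<\dots<z_6$, with $z_1\in B_{j-7}$, $z_2,z_3\in B_i$, $z_4,z_5\in B_{i'}$ and $z_6\in B_{j+7}$;
- $t(z_3-z_2)\le\operatorname{dist}(z_3,B_j)$ and $t(z_5-z_4)\le\operatorname{dist}(z_4,B_j)$;
- the six noise values are high, low, high, high, low, high.

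**The event forces a spike.** On $E_j$, each high label exceeds each low label by at least $0.8\Delta$, and two high labels differ by at most $0.2\Delta$. Since $t\ge1$, the gap $z_4-z_3$ is at least as long as both neighboring gaps. Hence the five slopes satisfy the hypothesis of Lemma 2.2. For $x\in B_j$, both lines in that lemma are at least $f^*(x)+\alpha'-\Delta+0.8\Delta t$. For a suitable $t_0$, this gives $\hat f_S-f^*\ge\Delta t/2$ on $B_j$.

**Many of the events occur.** Write $(n)_r=n(n-1)\cdots(n-r+1)$. Then
$$\mathbb P[E_j]=\frac{(n)_6}{4n^6}\Big(1-\frac{15}n\Big)^{n-6}\,\mathbb P[\text{high}]^4\,\mathbb P[\text{low}]^2\,\pi_j(t).$$
Thus $Z=\sum_j\mathbf 1[E_j]$ satisfies $\mathbb EZ\ge c'\Pi_n(t)$, with $c'>0$ depending only on the noise. If $|j-j'|\ge15$, the windows are disjoint, and the same count gives
$$\mathbb P[E_j\cap E_{j'}]=\frac{(n)_{12}}{(n)_6^2}\,\frac{(1-30/n)^{n-12}}{(1-15/n)^{2n-12}}\,\mathbb P[E_j]\mathbb P[E_{j'}]\le\Big(1-\frac{15}n\Big)^{-12}\mathbb P[E_j]\mathbb P[E_{j'}].$$
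Therefore $\operatorname{Var}Z\le29\,\mathbb EZ+O(1/n)(\mathbb EZ)^2=O(\mathbb EZ)$. By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with probability $1-O(1/\mathbb EZ)$. The spikes cover mass at least $Z/n$. ∎

**Minimum-width interpolators.** The proof uses only the inequality $\hat f_S\ge\min\{g_{i-1},g_{i+1}\}$ from Lemma 2.2. We check it for any interpolator $f$ with the fewest kinks.

If $\delta_l-\delta_{l-1}\ne0$, then $f$ has a kink of that sign in $(x_{l-1},x_{l+1})$. So a maximal run of $r$ points with the same nonzero sign needs $\lceil r/2\rceil$ kinks, and different runs need different kinks. The sum of these numbers is the minimum number of kinks (Boursier and Flammarion, 2023, Lemma 4).

Under the hypothesis of Lemma 2.2, $f$ therefore has exactly one concave kink in $(x_{i-1},x_{i+2})$, and it lies in $(x_i,x_{i+1})$. On each side of this kink, $f$ is convex within that window. This gives $f\ge\min\{g_{i-1},g_{i+1}\}$ on $I_i$.

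## B Proof of Theorem 1

Fix a large $k_0$. For each $k\ge k_0$, take $k$ intervals of length $5k^{-3}$, and place all these intervals side by side in $[1/3,2/3]$. At the center of each interval of level $k$, put an open *island* of length $r_k$, where
$$\frac{2(r_k/2)^{1+\beta}}{1+\beta}=2^{-k}.$$
Flank the island by two closed *moats* of length $k^{-3}$. Since $r_k\le k^{-3}$, this leaves a *shore* of length at least $k^{-3}$ on each side.

Let $F$ be the closure of the union of the moats. Put $\rho=0$ on $F$ and $\rho(x)=\operatorname{dist}(x,F)^\beta/Z$ elsewhere, where $Z$ is the normalizing constant. This density is $\beta$-Hölder. For $\beta=0$ it is uniform on $[0,1]\setminus F$, and $|F|\to0$ as $k_0\to\infty$.

For large $n$, choose $k=\log_2n+O(1)$ such that each island of level $k$ has mass in $[2/n,4/n)$. Fix one such island. Let $u$ be the mass to its left, and let $i=\lfloor nu\rfloor$. Then $B_{i+2}$ lies in the closure of the island. The blocks $B_i$ and $B_{i+6}$ lie in the strips of mass $4/n$ next to the moats, on the left and right shore respectively.

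These strips have length $O(n^{-1/(1+\beta)})$ and are at distance $k^{-3}$ from the island. So $\pi_{i+2}(t)=1$ for $t=c_1k^{-3}n^{1/(1+\beta)}$, with a suitable constant $c_1>0$. There are $k$ such islands, so $\Pi_n(t)\ge k\to\infty$. Lemma 4.1 gives $\mathcal R_p(\hat f_S)\ge c(ct)^p/n$ w.h.p. ∎

## C Proof of Theorem 2

Choose $0<a<1/s$ and $\lambda\in(2/3,1)$ with $ap(1-\lambda)/\lambda-1>\kappa$. Write $k'=\lceil\lambda k\rceil$. Let $r_k(x)$ be the least $r$ with $\mu[x-r,x+r]=2^{-k}$, and define
$$F_k=\{x:\ r_{k'}(x)\ge2^{a(k-k')}\,r_k(x)\}.$$

If $x$ lies in only finitely many $F_k$, induction on $k$ gives $r_k(x)\ge c_x2^{-ak}$ for some $c_x>0$. Then $\mu[x-r,x+r]=O(r^{1/a})$, so the liminf in the definition of $\dim\mu$ is at least $1/a$ at $x$. Since $1/a>s$, a set of positive mass lies in infinitely many $F_k$. By the Borel–Cantelli lemma, $\mu(F_k)\ge k^{-2}$ for infinitely many $k$. We consider only these $k$.

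The following lemma, proved below, selects the sample size.

**Lemma C.1.** *Let $\mu(F)\ge\theta>0$ and $n_0\in\mathbb N$. There is $n\in[n_0,32n_0/\theta^2]$ for which the numbers $\theta_i=n\mu(F\cap B_i)$, with $\theta_i=0$ for $i>n$, satisfy*
$$\sum_i\sum_{d=4}^8\theta_i\theta_{i+d}\ge n\theta^2 .$$

Apply it with $F=F_k$, $\theta=k^{-2}$ and $n_0=\lfloor2^{k'}/(64k^4)\rfloor$. Then $n=2^{(\lambda+o(1))k}$ and $2^{-k'}<1/n$. Put $\nu=n2^{-k}$ and $t=2^{a(k-k')}-1$.

Let $|i-j|\ge2$ and $X\in F_k\cap B_i$. The ball of radius $r_{k'}(X)$ around $X$ cannot contain a whole block, so $\operatorname{dist}(X,B_j)\ge r_{k'}(X)$. Hence every $X'$ within distance $r_k(X)$ of $X$ satisfies
$$\operatorname{dist}(\{X,X'\},B_j)\ge r_{k'}(X)-r_k(X)\ge t|X-X'|.$$
The ball of these $X'$ has mass $2^{-k}$. It lies inside $B_i$ unless $X$ belongs to one of the two end pieces of $B_i$ of mass $2^{-k}$. Thus $\pi_{i,j}(t)\ge\nu(\theta_i-2\nu)_+$.

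Take $j=i+2$ and average over the right-hand blocks $i+4,\dots,i+8$. Since $\nu$ is exponentially small in $k$,
$$\Pi_n(t)\ge\frac{\nu^2}5\big(nk^{-4}-20n\nu-O(1)\big)=2^{(3\lambda-2+o(1))k}\to\infty .$$
By Lemma 4.1, w.h.p.,
$$\mathcal R_p(\hat f_S)\ge c(ct)^p/n=n^{ap(1-\lambda)/\lambda-1+o(1)}\ge n^\kappa. \qquad∎$$

**Proof of Lemma C.1.** Let $\Phi(h)$ be the area of
$$\{(u,v):\ Q(u),Q(v)\in F,\ 0<v-u\le h\}.$$
Clearly $\Phi(h)\le h$. With $h_0=1/n_0$, Cauchy–Schwarz over $n_0$ equal subintervals gives $\Phi(h_0)\ge\theta^2h_0/2$.

Let $l$ be the least integer with $2^{-l}\le\theta^2/4$. Then $\Phi(h_0)-\Phi(2^{-l}h_0)\ge\theta^2h_0/4$. So some $h\in\{h_0/2,\dots,h_0/2^l\}$ has $\Phi(2h)-\Phi(h)\ge\theta^2h/4$. Take $n=4/h$, which lies in the stated range. Two points with $v-u\in(4/n,8/n]$ belong to blocks whose indices differ by $4,\dots,8$. The double sum is therefore at least $n^2\theta^2h/4=n\theta^2$. ∎

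## D Proof of Theorem 3

Let $b_i=|B_i|$, and let $D_{ij}$ be the total length of the blocks strictly between $B_i$ and $B_j$. If $D_{ij}>0$, cut $B_i$ into $\lceil tb_i/D_{ij}\rceil$ pieces of equal length. By Cauchy–Schwarz, two independent points fall in the same piece with probability at least the reciprocal of the number of pieces. Thus
$$\pi_{i,j}(t)\ge\frac1{2t}\min\Big\{t,\frac{D_{ij}}{b_i}\Big\}.$$
Put $T=n^{1/8}$, and define
$$W_j=\max_{j-6\le i<j}\min\Big\{T^2,\frac{D_{ij}}{b_i}\Big\}\cdot\max_{j<i\le j+6}\min\Big\{T^2,\frac{D_{ij}}{b_i}\Big\},\qquad w_n=\frac1n\sum_{j=8}^{n-7}W_j .$$
Then $\Pi_n(t)\ge nw_n/(4t^2)$ for all $t\ge n^{1/4}$.

**Lemma D.1.** *For every strictly increasing $Q:[0,1]\to\mathbb R$, we have $w_n\ge1/200$ for infinitely many $n$.*

If $\mu$ has a density $\rho$, this bound holds for all large $n$. Indeed, $Q'(u)=1/\rho(Q(u))\in(0,\infty)$ for almost every $u$. For such $u$ and $j=\lceil nu\rceil$, we have $nb_i\to Q'(u)$ when $|i-j|\le2$. So $\liminf W_j\ge1$, and Fatou's lemma gives $\liminf w_n\ge1$.

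For each large $n$ with $w_n\ge1/200$, apply Lemma 4.1 to all powers of two $t\in[n^{1/4},n^{1/3}]$. The failure probabilities sum to $O(n^{-1/3})$. So w.h.p.,
$$\mathcal R_2(\hat f_S)\ge\frac34\sum_t(ct)^2\,\mu\{|\hat f_S-f^*|\ge ct\}\ge c'\log n,$$
where $c'>0$ depends only on the noise. ∎

**Proof of Lemma D.1.** Suppose that $w_n<1/200$ for all large $n=2^k$. Call a block $j\in[9,n-8]$ *rising* if $b_{i+1}\ge Tb_i$ for all $j-8\le i\le j+7$. Call it *falling* if $b_i\ge Tb_{i+1}$ for all these $i$.

*Step 1: at least a quarter of the blocks are rising or falling.* Let $\lambda_i=\log(b_{i+1}/b_i)$, and let $z_i$ be $\lambda_i$ clipped to $[-2\log T,2\log T]$. For $d\in\{3,4\}$, use the blocks $i$ and $i+d+1$ in the definition of $W_{i+2}$. This gives
$$W_{i+2}\ge e^{z_i-z_{i+d}}\qquad\text{if }\lambda_i\ge-2\log T\text{ and }\lambda_{i+d}\le2\log T. \tag{1}$$
Both conditions hold when $z_i>z_{i+d}$, so $(z_i-z_{i+d})_+\le W_{i+2}$. The sum $\sum_i(z_i-z_{i+d})$ telescopes to $O(\log n)$, and the $O(1)$ indices where $W_{i+2}$ is undefined contribute $O(\log n)$. Hence
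$$\sum_i|z_i-z_{i+d}|\le2nw_n+O(\log n),\qquad d=3,4.$$
By the triangle inequality, $\sum_i|z_i-z_{i+1}|\le4nw_n+O(\log n)$.

Call $i$ *flat* if $|\lambda_i|<\log T$. For a flat $i$ and large $n$, either $|z_i-z_{i+3}|>1$, or (1) gives $W_{i+2}\ge1/e$. So there are at most $5nw_n+O(\log n)$ flat indices. There are also at most $4nw_n+O(\log n)$ indices $i$ for which $i$ and $i+1$ are not flat and $\lambda_i\lambda_{i+1}<0$.

If $j\in[9,n-8]$ is neither rising nor falling, then $[j-8,j+7]$ contains an index of one of these two kinds. The fraction of such blocks is at most $16\cdot9\,w_n+o(1)<3/4$.

*Step 2: rising blocks almost always have rising children.* Let $A_k$ be the union of the intervals $((j-1)/n,j/n]$ over the rising blocks $j$. Use primes for quantities at sample size $2n$, so that $b_l=b'_{2l-1}+b'_{2l}$.

Suppose that $j$ is rising but its child $j'\in\{2j-1,2j\}$ is not. Then $b'_{i+1}<T'b'_i$ for some $i\in[j'-8,j'+7]$. Note that $8\le i-1\le2n-7$. We bound the two factors of $W'_{i-1}$.

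- The block $i+1$ shows that the right factor is at least $1/T'$.
- Let $l=\lfloor i/2\rfloor-1\in[j-6,j+2]$. The block $2l-4$ is at most six places to the left of $i-1$, and the blocks $2l-1$ and $2l$ lie strictly between them. Since $j$ is rising, $b_l\ge T^2b_{l-2}\ge T^2b'_{2l-4}$. So the left factor is at least $T^2$.

Thus $W'_{i-1}\ge T/2$. Since $w_{2n}\le1$, at most $4n/T$ indices $i$ have this property, and each accounts for at most 16 children. Therefore $|A_k\setminus A_{k+1}|\le32\cdot2^{-k/8}$. By Borel–Cantelli, almost every $u$ that lies in infinitely many $A_k$ lies in all but finitely many.

*Step 3: a point that rises forever is a jump of $Q$.* Suppose that $u\in A_k$ for all large $k$. Let $j=\lceil nu\rceil$ and $j'=\lceil2nu\rceil$, and put
$$e_k=Q(u)-Q\big((j-2)/n\big)>0.$$
The difference $e_k-e_{k+1}$ is the total length of one or two blocks immediately to the left of block $j'-1$. Since $j'$ is rising, each has length at most $b'_{j'-1}/T'\le e_{k+1}/T'$. Hence $e_k\le(1+2\cdot2^{-k/8})e_{k+1}$. The product of these factors converges, so $e_k\not\to0$, and $Q$ is discontinuous at $u$.

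A monotone function has countably many discontinuities. By Steps 2 and 3, $\limsup A_k$ is a null set, so $|A_k|\to0$. Applying this to $u\mapsto-Q(1-u)$ shows that the fraction of falling blocks also tends to zero. This contradicts Step 1. ∎

## E Upper Bounds

Put $v_i=\int_{I_i}H^p\,d\mu$ and $m_i=n\mu(I_i)$. For every $\mu$, the numbers $m_i/n$ are distributed as the spacings of $n$ uniform points. In particular, $\max_i\mu(I_i)\to0$ in probability, and $m_0$, $m_1$ and $1/m_1$ are $O_{\mathbb P}(1)$.

For an interval $J=[a,b]$ with endpoints in the support, let
$$\gamma(J)=\max_{x\in J\cap\operatorname{supp}\mu}\sqrt{(x-a)(b-x)}\le|J| .$$
For $2\le i\le n-2$, define
$$\bar H_i=\frac{\gamma(I_i)}{\sqrt{\ell_{i-1}\ell_{i+1}}},\qquad M_i=1+m_{i-1}+m_i+m_{i+1},\qquad \Psi_n(q)=\frac1n\,\mathbb E\sum_{i=2}^{n-2}M_i^3\bar H_i^q .$$
A minimum is at most a geometric mean, so $H\le\bar H_i$ on $I_i\cap\operatorname{supp}\mu$. We use three lemmas, proved in Section E.4.

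**Lemma E.1.** *Along any sequence of sample sizes, $\mu$ is $L_p$-tempered if $\max_iv_i\to0$ in probability and $\sum_iv_i\le A$ w.h.p. for a constant $A$. Also, if $\sum_iv_i=O_{\mathbb P}(a_n)$ with $a_n\ge1$, then $\mathcal R_p(\hat f_S)=O_{\mathbb P}(a_n)$.*

**Lemma E.2.** *Suppose that $v_0+v_n\to0$ in probability, that $\Psi_n(p)=O(1)$, and that $\Psi_n(rp)=o(n^{r-1})$ for some $r\in(1,2]$. Then $\mu$ is $L_p$-tempered.*

**Lemma E.3.** *Let $\psi\ge0$ be a measurable function of intervals. Let $\bar\psi(h)=h\sup\sum_l\psi(J_l)$, where the supremum is over families of non-overlapping intervals of mass $h$ with endpoints in the support. For $0\le\theta<1$ and $n\ge8$,*
$$\frac1n\,\mathbb E\sum_{i=2}^{n-2}\frac{M_i^5\,\psi(I_i)}{(m_{i-1}m_{i+1})^\theta}\le C_\theta\int_0^ne^{-m/4}\,\bar\psi(m/n)\,dm .$$

### E.1 Proof of Theorem 4

Let $N=n^{1/(1+\beta)}$. We claim that two adjacent intervals, with lengths $\ell,\ell'$ and masses $m/n,m'/n$, satisfy
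$$\frac1{\ell'}\le\frac{m+m'+2K}{m'}\,\max\Big\{\frac1\ell,N\Big\}. \tag{2}$$
Let $d=\min\{\ell,1/N\}$. The claim is clear if $\ell'\ge d$. Otherwise, the first interval has a point within distance $d$ of the common endpoint where $\rho\le m/(nd)$. Since $nd^{1+\beta}\le1$, on the second interval we have
$$\rho\le\frac m{nd}+K(2d)^\beta\le\frac{m+2K}{nd}.$$
Integrating over that interval gives (2).

By (2), $\bar H_i\le CM_i(1+N\gamma(I_i))/\sqrt{m_{i-1}m_{i+1}}$.

Let $\omega(h)=\sup\{\gamma(J):\mu(J)\le h\}\le1$. If $\gamma(J)>\eta$, then $J$ contains a ball of radius $\eta^2$ centered in the support. By compactness, the masses of these balls are bounded away from zero. Thus $\omega(h)\to0$ as $h\to0$.

Let $1\le q<2$ and $\psi=1+N^q\gamma^q$. Since $\sum_l\gamma(J_l)\le1$, we have $\bar\psi(h)\le1+N^qh\,\omega(h)^{q-1}$. Lemma E.3 with $\theta=q/2$ gives
$$\Psi_n(q)\le C+C\,\frac{N^q}n\int_0^nme^{-m/4}\,\omega(m/n)^{q-1}\,dm .$$
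The integral is bounded, and for $q>1$ it tends to zero by dominated convergence.

At the boundary, (2) gives
$$v_0\le\frac{m_0}n\Big(\frac{\ell_0}{\ell_1}\Big)^p=O_{\mathbb P}(1)\,\frac{1+N^p\ell_0^p}n ,$$
and $\ell_0\to0$ in probability. The term $v_n$ is symmetric.

If $p\le1+\beta$, then $N^p\le n$, and Lemma E.2 applies with any $r>1$ such that $rp<2$. If $p>1+\beta$, Markov's inequality gives $\sum_iv_i=O_{\mathbb P}(N^p/n)$, and Lemma E.1 applies. ∎

### E.2 Proof of Theorem 5

**The case $p<2s$.** Regularity gives $\ell_i^s\ge m_i/(Kn)$. It also shows that each point of $I_i\cap\operatorname{supp}\mu$ is within distance $(Km_i/n)^{1/s}$ of an endpoint. Hence $\gamma(I_i)^2\le\ell_i(Km_i/n)^{1/s}$. For $q<2s$ and $\theta=q/(2s)$, it follows that
$$\bar H_i^q\le CM_i\,\frac{(n\ell_i^s)^\theta}{(m_{i-1}m_{i+1})^\theta}.$$

Consider a family of intervals as in Lemma E.3. If $l$ of them have length at least $d$, their left endpoints are $d$-separated, so $l(d/2)^s/K\le1$. The $l$-th longest interval therefore has $|J|^s\le2K/l$. For $\psi(J)=(n|J|^s)^\theta$, we get
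$$\bar\psi(h)\le h\sum_{l\le1/h}(2Kn/l)^\theta\le C(nh)^\theta .$$
By Lemma E.3, $\Psi_n(q)=O(1)$ for all $q<2s$.

Finally, $\ell_0^s\le Km_0/n$, so $\ell_0/\ell_1=O_{\mathbb P}(1)$ and $v_0=O_{\mathbb P}(1/n)$. The same holds for $v_n$, and Lemma E.2 applies.

**The case $p\ge2s$.** Every block has length at least $d=(Kn)^{-1/s}$. Let $t\ge1$, and let $X\in\operatorname{supp}\mu$ lie in the middle third of $B_i$ by mass. The ball of radius $d/t$ around $X$ either lies in $B_i$ or covers an outer third of it. So it meets $B_i$ in mass at least $t^{-s}/(3K^2n)$.

For $|i-j|=2$, this gives $\pi_{i,j}(t)\ge t^{-s}/(9K^2)$. Hence $\Pi_n(t)\ge c_1nt^{-2s}$ for all large $n$. Apply Lemma 4.1 to the powers of two $t\in[t_0,n^{1/(4s)}]$. With probability $1-O(n^{-1/2})$,
$$\mathcal R_p(\hat f_S)\ge c_2\sum_tt^{p-2s}\ge c_3\log n. \qquad∎$$

### E.3 Rates for uniform inputs

Let $\sigma_i=m_{i-1}+m_{i+1}$. For uniform $\mu$ and $2\le i\le n-2$, we have $H\le m_i/\sigma_i$ on $I_i$. Formula (3) below gives, for each $\eta>0$,
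$$\mathbb P\Big[\min_i\sigma_i\le\frac\eta{\sqrt n}\Big]\le C\eta^2,\qquad \mathbb E\sum_{i=2}^{n-2}v_i\,\mathbf 1\Big[\sigma_i>\frac\eta{\sqrt n}\Big]\le C\int_{\eta/\sqrt n}^\infty\sigma^{1-p}e^{-\sigma/2}\,d\sigma .$$
The integral is $O(\log n)$ for $p=2$, and $O(n^{p/2-1})$ for $p>2$. Since $v_0+v_n=O_{\mathbb P}(1/n)$, Lemma E.1 gives the rates stated in Section 5.

### E.4 Proofs of the lemmas

**Proof of Lemma E.1.** Let $\xi_i$ be the largest of $|\epsilon_{i-1}|,\dots,|\epsilon_{i+2}|$, omitting indices outside $[1,n]$. For $z\in\{x_j,x_{j+1}\}$, the Lipschitz condition gives
$$|g_j(x)-f^*(x)|\le2G|x-z|+\max\{|\epsilon_j|,|\epsilon_{j+1}|\}\Big(1+\frac{2|x-z|}{\ell_j}\Big).$$
With Lemma 2.1, this yields $|\hat f_S-f^*|\le2G\ell_i+3\xi_i(1+H)$ on $I_i$. For every $\eta>0$, we have $\sum_i\mu(I_i)\ell_i^p\le\eta^p+\eta^{-1}\max_i\mu(I_i)$. Hence
$$\mathcal R_p(\hat f_S)\le C_p\sum_i\xi_i^p\,(\mu(I_i)+v_i)+o_{\mathbb P}(1).$$

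Condition on the inputs. The second claim follows from Markov's inequality. For the first, bound $\xi_i^p$ by $\sum_{l=-1}^2|\epsilon_{i+l}|^p$. This gives four weighted sums of i.i.d. integrable variables, in which the weights total at most $1+A$ and the largest weight tends to zero. By truncation and Chebyshev's inequality, each sum is at most $(1+A)\mathbb E|\epsilon|^p+o_{\mathbb P}(1)$. ∎

The same proof with $H=0$ shows that linear splines, extended by constants, are tempered for every $\mu$ and $p$.

**Proof of Lemma E.2.** For $2\le i\le n-2$, let $\bar v_i=\mu(I_i)\bar H_i^p\ge v_i$. This is a fixed function of four consecutive inputs. We have $\mathbb E\sum_i\bar v_i\le\Psi_n(p)$, and
$$\eta_n:=\mathbb E\sum_iM_i\bar v_i^{\,r}\le n^{1-r}\Psi_n(rp)\to0 .$$
So $\max_i\bar v_i\to0$ in probability, and w.h.p. $\sum_i\bar v_i$ equals $Z_n=\sum_i\min\{\bar v_i,1\}$.

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}Z_n\le n\,\mathbb E(Z_n-Z_{n-1})^2$, where $Z_{n-1}$ is computed without the last point drawn. Inserting that point creates at most four quadruples of consecutive inputs and destroys at most three. Since $\min\{v,1\}^2\le v^r$,
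$$(Z_n-Z_{n-1})^2\le4\sum_{\text{created}}\bar v^{\,r}+3\sum_{\text{destroyed}}\bar v^{\,r}.$$
By exchangeability, each quadruple of the full sample contains the last point with probability $4/n$. Each quadruple of the smaller sample is destroyed with conditional probability at most $M_i/(n-1)$. Thus $\operatorname{Var}Z_n\le16\eta_n+6\eta_{n-1}\to0$, and Lemma E.1 applies. ∎

**Proof of Lemma E.3.** Write the inputs as $Q(U_l)$ with $U_l$ uniform. Four given points with quantiles $u_1<\dots<u_4$ are consecutive with probability $(1-u_4+u_1)^{n-4}\le e^{-n(u_4-u_1)/2}$. There are at most $n^4$ ordered choices of these points. Changing variables, for any $\Phi\ge0$ we obtain
$$\begin{aligned}&\frac1n\mathbb E\sum_{i=2}^{n-2}\Phi(m_{i-1},m_i,m_{i+1})\,\psi(I_i)\\&\quad\le\int_{(0,n)^3}\Phi(m_-,m,m_+)\,e^{-(m_-+m+m_+)/2}\int_0^{1-m/n}\psi\big([Q(u),Q(u+\tfrac mn)]\big)\,du\;dm_-\,dm\,dm_+ .\end{aligned}\tag{3}$$
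Splitting $u$ into residue classes modulo $m/n$ bounds the inner integral by $\bar\psi(m/n)$. Take $\Phi=(1+m_-+m+m_+)^5(m_-m_+)^{-\theta}$. Half of the exponent absorbs the polynomial factor, and the integrals over $m_\pm$ converge because $\theta<1$. ∎

## F Proof of Theorem 6

The increasing homeomorphisms of $[0,1]$ form a $G_\delta$ subset of $C[0,1]$, and hence a Baire space. Identify $\mu$ with $Q$, and define
$$\mathcal O_k=\Big\{Q:\ \mathbb P\Big[\int H^k\,d\mu<2\Big]>1-\frac1k\ \text{ for some }n\ge k+4\Big\}.$$
Suppose that $Q\in\bigcap_k\mathcal O_k$, with corresponding sample sizes $n_k\to\infty$. For $k\ge2p$, the displayed event implies $\sum_iv_i\le2$. By Cauchy–Schwarz, it also implies $v_i\le\sqrt{2\mu(I_i)}$. So Lemma E.1 applies along $(n_k)$ for every $p$. It remains to show that each $\mathcal O_k$ is open and dense.

**Openness.** Write the inputs as $Q(U_l)$. For fixed distinct $U_1,\dots,U_n$, the quantity $\int_0^1H(Q(u))^k\,du$ is continuous in $Q$. By Fatou's lemma, the probability above is lower semicontinuous in $Q$ for each $n$.

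**Density.** Given $Q_0$, cut $[0,1]$ at the points $Q_0(j/d)$ into $d$ cells, with midpoints $c_1,\dots,c_d$. Any $\mu$ of full support that gives each cell mass $1/d$ has a quantile function within one cell length of $Q_0$. Since $d$ can be large, it suffices to find such a $\mu$ in $\mathcal O_k$.

Draw from $\mu$ by first choosing a cell $j$ uniformly. With probability $A/n$, output a uniform point of the cell, called a *background* point. Otherwise, output the *core* point $c_j+\tau e^{-\Lambda V}$, where $V$ is uniform on $[0,1]$ and $\tau$ is less than half of every cell length.

Choose $A>1$, $\tau$, $n$ and $\Lambda$, in this order, so that the following all hold with probability greater than $1-1/k$.

1. The sample has at most $2A$ background points, with at least one in each half of each cell. (Take $A$ large; the estimate is uniform in $n\ge A$.)
2. The background points and the midpoints are pairwise at least $2\tau$ apart. (Take $\tau$ small; this is also uniform in $n$.)
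3. Every $I_i$ has mass at most $\tau^k/(10A)$. (Take $n$ large; the law of these masses does not depend on $\mu$.)
4. For any two core points in the same cell, the distances to the midpoint differ by a factor of at least $2$. (Take $\Lambda$ large.)

For $1\le i\le n-1$, call $I_i$ *short* if both its endpoints are core points, and *long* otherwise. By 1, the endpoints of a short gap lie in the same cell. By 1 and 2, there are at most $4A$ long gaps, each has length at least $\tau$, and both $I_1$ and $I_{n-1}$ are long.

Let $2\le i\le n-2$. If $I_i$ and $I_{i+1}$ are both short, then 4 gives $\ell_{i+1}\ge\ell_i$, so $H\le1$ on $I_i$. There are at most $8A$ other indices $i$. For each of them, either $I_{i+1}$ is long, or $x_i$ is a background point and $I_{i-1}$ is long. So $H\le1/\tau$ on these gaps, and also on $I_0$ and $I_n$. By 3,
$$\int H^k\,d\mu\le1+\frac{8A+2}{10A}<2 .$$
Thus $\mathcal O_k$ is dense, and Baire's theorem completes the proof. ∎
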